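# Scanning and Filtering of Stationary Gaussian Fields: One Fixed Scan is Within 25% of Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential scanning and filtering of a stationary Gaussian field on $\mathbb Z^2$, observed in additive white Gaussian noise, under squared error loss and in the limit of large square arrays. We ask whether the scan can be fixed in advance, with only the filter matched to the field. No data-independent scan is optimal for all fields. Nevertheless, a single order, namely a typical random one, has at most $5/4$ times the loss of the best scanner-filter pair, for every spectrum and every signal-to-noise ratio. For this order, the constant cannot be lowered below $1.145$.

We also derive a lower bound on the loss of an arbitrary scan. It is attained when the spectrum is flat on a band which tiles the frequency torus under a finite group of translations, and zero elsewhere. For these fields we obtain an optimal scanner-filter pair and its exact loss.

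## 1 Introduction

Suppose that a noisy image is read one site at a time, and that each clean value must be estimated as soon as its site is read. The cumulative error depends on the order of reading. The best order depends on the statistics of the image, whereas the readout order of a device is often fixed before these statistics are known. This leads to the question addressed here: *is there one scan which is nearly optimal for filtering all stationary Gaussian fields?*

For prediction, the answer is known. Merhav and Weissman [2] showed that the raster scan is optimal for every stationary Gaussian field, and Cohen, Weissman and Merhav [1] extended this to noisy observations. The filtering problem was introduced in [1]. For a Gaussian field of variance $\rho$ in noise of unit variance, it is shown there that the normalized excess loss of any scan is at most
$$\min\left\{\ln(1+\rho)-\frac{\rho}{1+\rho},\ \frac{\rho}{1+\rho}\right\}.$$
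This bound does not distinguish between scans, and for a strongly correlated field it may be much larger than the optimal loss itself. The authors of [1] also note that they have no example of an optimal scanner-filter pair.

Related quantities appear in numerical linear algebra, where the successive filtering errors are essentially the online ridge leverage scores. Their sum is bounded by a log-determinant in [6], and random orders are treated in [5] and [7]. Those works bound the sum in terms of dimension and size, rather than relative to the best order. Guinness [8] observed that random orders perform well for a different purpose, the approximation of Gaussian likelihoods.

We answer the question in the affirmative, with the factor $5/4$. The raster scan achieves no finite factor (Example 1). The proof starts from the eigenvalue relaxation of Nikolov [9] for the largest principal minor, developed further for maximum-entropy sampling in [10] and [11]. We apply it to two spectral functions, one controlling the random scan and the other controlling all scans. The new step is a differential inequality which links the two bounds as the fraction of visited sites grows.

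Section 2 fixes the notation. Section 3 proves the main result and shows that some factor larger than one is unavoidable. Section 4 gives a different lower bound, identifies optimal scans for a family of band-limited fields, and uses them to show that $5/4$ cannot be improved by much. Section 5 concludes, and two limiting arguments are given in the appendixes.

## 2 Problem Formulation

Let $\{X_i\}_{i\in\mathbb Z^2}$ be a real, zero-mean, stationary Gaussian field. Let $Y_i=X_i+N_i$, where $N$ is white Gaussian noise independent of $X$. By scaling, we take $\mathrm{Var}(N_i)=1$. Let $S$ be the density of the absolutely continuous part of the spectral measure of $X$. Integrals written without a variable, and measures $|\cdot|$ of sets of frequencies, refer to normalized Lebesgue measure on the torus $[-\pi,\pi)^2$.

Following [1], a *scanner-filter pair* for a finite set $B$ visits each site of $B$ once. The site $\Psi_t$ may depend on $Y_{\Psi_1},\dots,Y_{\Psi_{t-1}}$ and on independent randomization. After seeing $Y_{\Psi_t}$, the filter estimates $X_{\Psi_t}$ and pays the squared error. Let $V_n=\{0,\dots,n-1\}^2$. The best achievable performance $\tilde U$ is the limit of the least expected loss per site on $V_n$, which exists by [1, Proposition 1]. We also write
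$$D=\int\frac{S}{1+S}$$
for the error of the non-causal Wiener filter.

An *ordering* is a deterministic, data-independent scan. For a Gaussian vector on $B$ with covariance $K$, let $L_\Psi(K)$ be the expected cumulative loss of the ordering $\Psi$ with its optimal filter. Put
$$h_t=\ln\mathrm{Var}(Y_{\Psi_t}\mid Y_{\Psi_1},\dots,Y_{\Psi_{t-1}})\ge0,\qquad \phi(h)=1-e^{-h}.$$
Principal submatrices are denoted by $K_T$, and the trace norm by $\|\cdot\|_1$. The next lemma collects some standard facts.

**Lemma 1.**

(a) *$L_\Psi(K)=\sum_t\phi(h_t)$. For $T\subseteq B$ we have $\sum_{t:\Psi_t\in T}h_t\le\ln\det(I+K_T)$, with equality if $T=B$.*

(b) *Every scanner-filter pair has expected loss at least $\min_\Psi L_\Psi(K)$.*

(c) *If $K\preceq K'$, then*
$$0\le L_\Psi(K')-L_\Psi(K)\le\ln\det(I+K')-\ln\det(I+K).$$
*For any two covariances, $|L_\Psi(K')-L_\Psi(K)|\le\|K'-K\|_1$.*

*Proof.* (a) If $X_{\Psi_t}$ has variance $v$ given the earlier observations, then $e^{h_t}=1+v$ and the filtering error is $v/(1+v)$. Removing the sites outside $T$ from the conditioning can only increase $h_t$, and the resulting terms sum to $\ln\det(I+K_T)$.

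(b) Given the randomization and the observations so far, the likelihood of $X$ is the product of the noise densities at the visited sites. The posterior covariance is therefore the same as if these sites had been chosen in advance. Hence the optimally filtered loss is the expectation of $L_\Psi(K)$ over the realized ordering.

(c) Each $h_t$ increases with $K$, and $0\le\phi'\le1$ on $[0,\infty)$. This gives the first claim. By concavity of $\ln\det$, its right-hand side is at most $\mathrm{tr}(K'-K)$. For the second claim, compare both matrices with $K+(K'-K)_+$. ∎

We use the theorem of Helson and Lowdenslager [3]: the error in predicting $Y_0$ from its lexicographic past is $\exp\int\ln(1+S)$. Thus, along the raster ordering of $V_n$, the value $h_t$ is close to $\int\ln(1+S)$ at all sites far from the boundary. Consequently,
$$\frac{\ln\det(I+K_{V_n})}{n^2}\to\int\ln(1+S),\qquad \frac{L_{\rm raster}(K_{V_n})}{n^2}\to1-e^{-\int\ln(1+S)}.\tag{1}$$

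## 3 Filtering with a Fixed Scan

### 3.1 A Bound on the Excess Loss of Random Scanning

Attach independent labels $\xi_i$, uniform on $[0,1]$, to the sites of $\mathbb Z^2$. The *random order* visits the sites of any finite set by increasing label. For $0<\alpha<1$, define
$$\theta_\alpha=\inf\Big\{\theta>0:\int\min(1,S/\theta)\le\alpha\Big\},\qquad p(\alpha)=\int\frac{S}{1+\alpha\max(S,\theta_\alpha)},\tag{2}$$
and let $P=\int_0^1p(\alpha)\,d\alpha$.

**Theorem 2.** *Almost every realization of the random order has the following property, simultaneously for all stationary Gaussian fields. Its optimally filtered loss per site on $V_n$ converges to a limit $R$, which does not depend on the realization, and*
$$\max\Big\{\frac45P,\ \frac{P+D}2\Big\}\le\tilde U\le R\le P.\tag{3}$$
*In particular,*
$$R\le\frac54\,\tilde U\qquad\text{and}\qquad R-D\le2(\tilde U-D).$$

Since the noise level is absorbed in $S$, one deterministic order serves for all spectra and all signal-to-noise ratios. The last inequality says that it pays at most twice the least possible price for causality. In addition, (3) determines $\tilde U$ within a factor $5/4$ from the distribution of the values of $S$.

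We first prove a non-asymptotic version. Through Proposition 5, $K$ is a positive definite, translation invariant covariance on the discrete torus $(\mathbb Z/n\mathbb Z)^2$, and $M=n^2$. Here $S$ denotes the list of eigenvalues of $K$, and $\int$ denotes the average over this list.

Write $\theta=\theta_\alpha$, extended by continuity to $\theta_1=\min S$, and put
$$q=\int_{S>\theta}1,\qquad b=\int_{S\le\theta}S>0,\qquad\nu=\alpha\theta.$$
The equation defining $\theta$ is $\alpha=q+b/\theta$. Hence
$$q<\alpha,\qquad\nu=\frac{\alpha b}{\alpha-q}.\tag{4}$$
For a concave, continuously differentiable $f$ on $[0,\infty)$, let
$$\Gamma_f(\alpha)=\int_{S>\theta}f(\alpha S)+(\alpha-q)f(\nu).$$
The range of $\alpha$ splits into finitely many intervals on which $q$ and $b$ are constant. The function $\Gamma_f$ is continuous and piecewise continuously differentiable. It equals $\alpha f(\int S)$ for small $\alpha$, and $\Gamma_f(1)=\int f(S)$.

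The following lemma is the relaxation of [9], specialized to translation invariant matrices and stated for general $f$.

**Lemma 3.** *If $|T|=\alpha M>0$, then $\mathrm{tr}f(K_T)\le M\,\Gamma_f(\alpha)$.*

*Proof.* Let $\tilde f$ equal $f$ on $[\nu,\infty)$ and the tangent to $f$ at $\nu$ on $[0,\nu]$. Then $\tilde f$ is concave and $\tilde f\ge f$. Let $J$ be the coordinate projection onto $T$. The matrix $W=K^{1/2}JK^{1/2}$ has the eigenvalues of $K_T$, together with $(1-\alpha)M$ zeros.

The Fourier vectors diagonalize $K$ and have entries of constant modulus. In the Fourier basis, the diagonal of $W$ is therefore $\alpha S$. By Jensen's inequality, $\mathrm{tr}\tilde f(W)\le M\int\tilde f(\alpha S)$. Hence
$$\frac{\mathrm{tr}f(K_T)}M\le\int\tilde f(\alpha S)-(1-\alpha)\tilde f(0)=\int_{S>\theta}f(\alpha S)+(\alpha-q)\tilde f(0)+\alpha bf'(\nu).$$
By (4), the last two terms sum to $(\alpha-q)f(\nu)$. ∎

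We apply the lemma to $f_1(x)=x/(1+x)$ and $f_2(x)=\ln(1+x)$, and write $\Gamma_1,\Gamma_2$ for the resulting functions. Put $y=f_1(\nu)$ and $w=f_1(\alpha S)$. By (2) and (4),
$$\Gamma_1(\alpha)=\alpha p(\alpha)=\alpha y+\int(w-y)_+.\tag{5}$$
Since $q<\alpha$, we have $0\le y\le p\le1$. Also, $p(1)=D$.

**Lemma 4.** *Except at finitely many values of $\alpha$,*
$$\Gamma_2'=p-y-\ln(1-y),\qquad-\alpha p'\ge p^2-y^2.$$

*Proof.* Where $q$ and $b$ are constant, (4) gives $(\alpha-q)\nu'=-q\nu/\alpha$. Therefore
$$\Gamma_f'=f(\nu)+\frac1\alpha\int_{S>\theta}\big[\alpha Sf'(\alpha S)-\nu f'(\nu)\big].$$
As $xf_2'(x)=f_1(x)$, the first claim follows from (5). As $xf_1'(x)=f_1(x)-f_1(x)^2$, we also obtain
$$p+\alpha p'=p-\frac1\alpha\int(w^2-y^2)_+.$$
Take the distribution of $w$ on $\{S>\theta\}$, multiply it by $1/\alpha$, and add an atom of mass $1-q/\alpha$ at $y$. This is a probability measure with mean $p$ and second moment $y^2+\alpha^{-1}\int(w^2-y^2)_+$. Its second moment is at least $p^2$, which proves the second claim. ∎

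**Proposition 5.** *On the discrete torus, the average of $L_\Psi(K)/M$ over all orderings is at most $P$. Every ordering satisfies $L_\Psi(K)/M\ge\max\{4P/5,\ (P+D)/2\}$.*

*Proof.* **The upper bound.** We use exchangeability, as in [5]. Given the set $T$ of the first $k$ sites of a uniformly random ordering, the $k$th site is uniform in $T$. The posterior covariance of $X_T$ given $Y_T$ is $f_1(K_T)$. By Lemma 3 and (5), the expected loss at step $k$ is
$$\frac1kE\,\mathrm{tr}f_1(K_T)\le p(k/M).$$
By Lemma 4, $p$ is non-increasing. Hence $\sum_{k=1}^Mp(k/M)\le MP$.

**A lower bound for every ordering.** Sort the numbers $h_t$ as $g_1\ge\dots\ge g_M$. Let $\gamma_k$ be the average of $\Gamma_2'$ over $[(k-1)/M,k/M]$. By Lemma 1(a) and Lemma 3, the sums $A_k=\sum_{j\le k}(\gamma_j-g_j)$ are non-negative, and $A_M=0$. Concavity of $\phi$ and summation by parts give the usual majorization inequality,
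$$M\int_0^1\phi(\Gamma_2')\,d\alpha-\sum_k\phi(g_k)\le\sum_k\phi'(g_k)(\gamma_k-g_k)=\sum_{k<M}A_k\big[\phi'(g_k)-\phi'(g_{k+1})\big]\le0.$$
By Lemma 4, $\phi(\Gamma_2')=1-(1-y)e^{y-p}=p-\Delta$, where
$$\Delta=\int_y^pue^{u-p}\,du\ge0.$$
Thus
$$\frac{L_\Psi(K)}M\ge P-\int_0^1\Delta\,d\alpha.\tag{6}$$

**Comparison of the two bounds.** We have two estimates for $\Delta$:
$$\Delta\le\frac{p^2-y^2}2\le-\frac{\alpha p'}2,\qquad\quad\Delta\le p-1+e^{-p}\le\frac{p^2}2-\frac{p^3}8.\tag{7}$$
The first uses Lemma 4. The second uses the Taylor expansion to fourth order and $p\le1$. Integrating the first by parts gives $\int_0^1\Delta\,d\alpha\le(P-D)/2$. With (6), this proves the bound $(P+D)/2$.

For the other bound, let $\Phi(p)=\frac12(p-\frac25)_+^2$. We claim that
$$\big(1-2\Phi'(p)\big)\Delta+\Phi(p)\le p/5.\tag{8}$$
There are three cases.

- If $p\le2/5$, the left-hand side is $\Delta\le p^2/2\le p/5$.
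- If $p\ge9/10$, its first term is non-positive, and $\Phi(p)\le9/50\le p/5$.
- If $2/5\le p\le9/10$, then (7) gives $\Delta\le9p^2/20$. The right-hand side of (8) then exceeds the left-hand side by at least
$$0.9p^3-1.31p^2+0.6p-0.08.$$
This cubic has derivative $2.7(p-\frac{10}{27})(p-\frac35)$. Its minimum on the interval is at $p=3/5$, where it equals $0.0028>0$.

The first estimate in (7), followed by (8), now gives
$$\frac{d}{d\alpha}\big[\alpha\Phi(p)\big]=\Phi(p)+\Phi'(p)\,\alpha p'\le\Phi(p)-2\Phi'(p)\Delta\le\frac p5-\Delta.$$
The left-hand side integrates to $\Phi(D)\ge0$. Hence $\int_0^1\Delta\,d\alpha\le P/5$, and (6) completes the proof. ∎

Theorem 2 follows from Proposition 5 by approximation and the ergodic theorem. The details are in Appendix A.1.

*Remark 1.* Proposition 5 has no analogue for arbitrary covariances. Let $Z$ be standard normal. Put $X_i=cZ$ at one site of $B$ and $X_i=\sqrt c\,Z$ at the others, and let $c\to\infty$. If the special site is visited at time $k$, the loss tends to $1+\sum_{j<k}1/j$. The random order is thus worse than the best one by a factor of order $\ln|B|$.

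### 3.2 No Fixed Scan is Optimal for All Fields

Unlike in prediction, the factor in Theorem 2 cannot be reduced to one by a better choice of the order.

**Proposition 6.** *There are three stationary Gaussian fields and an $\epsilon>0$ with the following property. For all large $n$, every data-independent scan of $V_n$, possibly randomized, has loss per site at least $(1+\epsilon)\tilde U$ on one of these fields.*

*Proof.* Choose two of the vectors $(1,0),(0,1),(1,1)$, and call two sites neighbours if they differ by plus or minus one of the two. Each of the three choices gives a bipartite graph of degree four. The corresponding field has variance $\rho$, covariance $\rho/4$ between neighbours, and covariance zero otherwise. Its spectrum lies in $[0,2\rho]$.

Let $d_t$ be the number of neighbours of $\Psi_t$ visited before time $t$. The formula for a Gaussian conditional variance gives
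$$h_t=\ln(1+\rho)-\rho^2d_t/16+O(\rho^3),$$
uniformly in $n$ and $\Psi$. The averages of $h_t$ and of $d_t$ do not depend on $\Psi$. Expanding $\phi$ to second order about the average of $h_t$, we get
$$\frac{L_\Psi(K_{V_n})}{n^2}=C+\frac{\rho^4}{512}\,\delta_\Psi+O(\rho^5),\qquad\delta_\Psi=\frac1{n^2}\sum_td_t(4-d_t),$$
where $C$ does not depend on $\Psi$. Visiting one colour class of the graph before the other gives $\delta_\Psi=O(1/n)$.

Now fix any ordering. In each triangle $\{i,\ i+(1,0),\ i+(1,1)\}$ inside $V_n$, consider the vertex visited second. It has $0<d_t<4$ in the graph containing its two triangle edges. Distinct triangles give distinct pairs of a site and a graph. Hence the average of $\delta_\Psi$ over the three fields is at least $1-O(1/n)$, and the same holds after randomization.

For small fixed $\rho$ and large $n$, the average excess loss over the three fields is therefore at least $\rho^4/1024$. Since $\tilde U\le1$, the claim follows. ∎

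## 4 The Best Achievable Performance

To see how sharp Theorem 2 is, we need fields for which $\tilde U$ is known exactly.

### 4.1 A Lower Bound for Arbitrary Scans

For $\rho>0$, define the concave function
$$G_\rho(\lambda)=\sum_{k\ge1}\Big(\frac{\rho}{1+k\rho}-\frac{\rho}{1+k\rho+\lambda}\Big).$$

**Theorem 7.** *Let $X_B$ be Gaussian with covariance $K$, with all variances at most $\rho$. Then every scanner-filter pair has expected loss at least $\mathrm{tr}\,G_\rho(K)$. For a stationary Gaussian field with $\int S=\rho$,*
$$\tilde U\ge\int G_\rho(S).$$

*Proof.* By Lemma 1(b), it suffices to treat an ordering. Discard the sites of zero variance, and write $K$ as the Gram matrix of vectors $x_t$, listed in the order of the scan. Then $|x_t|^2\le\rho$. Put $W_t=\sum_{j<t}x_jx_j^{\mathsf T}$, and for $s>0$ let
$$\tau_t(s)=\frac1{x_t^{\mathsf T}(sI+W_t)^{-1}x_t}=\min_{u:\ u^{\mathsf T}x_t=1}\big(s|u|^2+u^{\mathsf T}W_tu\big).$$
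This function is increasing and concave, and every admissible $u$ has $|u|^2\ge1/\rho$. For $s>\rho$ it follows that
$$\tau_t(s)-\tau_t(s-\rho)\ge\rho\,\tau_t'(s),\qquad1+\tau_t(s-\rho)\le\tau_t(s).$$
Together, these give
$$\frac1{1+\tau_t(s-\rho)}-\frac1{1+\tau_t(s)}\ge\frac{\rho\,\tau_t'(s)}{\tau_t(s)(1+\tau_t(s))}.\tag{9}$$

By the matrix determinant lemma, $e^{h_t}=1+1/\tau_t(1)$, so the loss at step $t$ is $1/(1+\tau_t(1))$. The same lemma gives
$$\sum_t\ln\big(1+1/\tau_t(s)\big)=\ln\det(I+K/s).$$
Differentiating in $s$ shows that the right-hand side of (9), summed over $t$, equals
$$\rho\sum_j\Big(\frac1s-\frac1{s+\lambda_j}\Big),$$
where $\lambda_j$ are the eigenvalues of $K$. Now sum over $s=1+k\rho$, $k\ge1$. The left-hand side telescopes to at most $L_\Psi(K)$, which proves the first claim.

For the second claim, Lemma 1(c) allows us to drop the singular part of the spectral measure. The eigenvalues of $K_{V_n}$ are then $\lambda_j=\int S|\hat u_j|^2$, where $\hat u_j$ are the Fourier transforms of orthonormal eigenvectors. Since $\int|\hat u_j|^2=1$ and $\sum_j|\hat u_j|^2=n^2$, Jensen's inequality gives $\mathrm{tr}\,G_\rho(K_{V_n})\ge n^2\int G_\rho(S)$. ∎

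*Remark 2.* The identity $\ln(1+\lambda)=\int_1^\infty\big(\frac1s-\frac1{s+\lambda}\big)ds$ is the Gaussian case of the relation of Guo, Shamai and Verdú [4] between information and estimation. The function $G_\rho$ is its right Riemann sum with mesh $\rho$. In [1], the optimally filtered loss of any scan is bounded above by twice the mutual information, which is $\ln\det(I+K)$. That loss therefore lies between the Riemann sum and the integral.

### 4.2 Optimal Scanning of Band-Limited Fields

Let $\Lambda\subseteq\mathbb Z^2$ be a sublattice of index $m$. Let $\Lambda^\perp$ be the group of the $m$ frequencies $\omega$ such that $\langle j,\omega\rangle\in2\pi\mathbb Z$ for all $j\in\Lambda$. Call a measurable set $\Omega=-\Omega$ a *$\Lambda$-tile* if its translates by $\Lambda^\perp$ partition the frequency torus, up to null sets. Examples are the strip $|\omega_1|<\pi/m$ and, for the checkerboard lattice, the diamond $|\omega_1|+|\omega_2|<\pi$.

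**Theorem 8.** *Let $X$ be a stationary Gaussian field with spectral density $S=m\rho\,1_\Omega$ and no singular part, where $\Omega$ is a $\Lambda$-tile. Then*
$$\tilde U=\frac1m\sum_{k=1}^m\frac{\rho}{1+k\rho}.$$
*This value is asymptotically achieved by any ordering which visits the cosets of $\Lambda$ one after another.*

*Proof.* The series $G_\rho(m\rho)$ telescopes to $\sum_{k\le m}\rho/(1+k\rho)$, and $|\Omega|=1/m$. Thus Theorem 7 gives the lower bound.

The exponentials indexed by $\Lambda$ are the characters of the torus modulo $\Lambda^\perp$, so they form an orthogonal basis of $L^2(\Omega)$. The same then holds for each coset $C$ of $\Lambda$. Hence, for every site $i$,
$$X_i=\sum_{j\in C}c_{j-i}X_j,\qquad c_{j-i}=\frac{\mathrm{Cov}(X_i,X_j)}\rho,\qquad\sum_{j\in C}c_{j-i}^2=1.$$
It follows that $\sum_{j\in C}c_{j-i}Y_j$ equals $X_i$ plus a standard normal noise.

At a site $i$ of the $k$th coset, the $k-1$ earlier cosets and $Y_i$ supply $k$ observations of $X_i$ with independent unit noises. The resulting error is $\rho/(1+k\rho)$. The series converge in mean square. Truncating them at a large radius therefore changes the error arbitrarily little, and the truncated filter is available at all but $O(n)$ sites of $V_n$. At the remaining sites, estimate $X_i$ by $Y_i$. ∎

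For the strip, the loss of the random order can also be computed at high signal-to-noise ratio. The proof is in Appendix A.2.

**Proposition 9.** *Let $S=m\rho\,1\{|\omega_1|<\pi/m\}$, with $m\ge2$. Then $R\to(1+\ln m)/m$ as $\rho\to\infty$.*

**Example 1** (*Low-Pass Fields*). Let $H(x)=\sum_{k\ge1}\big(\frac1k-\frac1{k+x}\big)$, so that $H(m)$ is the $m$th harmonic number. For the strip, (1), Proposition 9 and Theorem 8 give the following losses as $\rho\to\infty$.

| Raster scan | Random order | Optimal scan |
|:-:|:-:|:-:|
| $1$ | $(1+\ln m)/m$ | $H(m)/m$ |

The raster scan, whose optimality is left as a question at the end of [1], loses the factor $m/H(m)$, which is unbounded. For $m=4$, the random order loses the factor
$$\frac{12}{25}(1+\ln4)=1.1454\ldots$$
The constant $5/4$ in Theorem 2 therefore cannot be replaced by anything smaller than this number.

### 4.3 High Signal-to-Noise Ratio

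For a fixed spectral shape and vanishing noise, the gap between the two constants nearly closes.

**Corollary 10.** *Let $\beta=|\{S>0\}|>0$. For the fields $\sqrt c\,X$, as $c\to\infty$,*
$$\beta H(1/\beta)\le\liminf\tilde U\le\limsup R\le\beta\big(1+\ln(1/\beta)\big).$$

*Proof.* We have $p\le1$, and (2) gives $p(\alpha)\le\beta/\alpha$. The upper bound follows from $R\le P$.

For the lower bound, let $\beta_\epsilon=|\{S\ge\epsilon\}|$. By Lemma 1(c), we may replace $cS$ by $c\epsilon\,1\{S\ge\epsilon\}$. Theorem 7 with $\rho=c\epsilon\beta_\epsilon$ gives $\tilde U\ge\beta_\epsilon G_\rho(\rho/\beta_\epsilon)$, which tends to $\beta_\epsilon H(1/\beta_\epsilon)$. Finally, let $\epsilon\to0$. ∎

In this regime, $\limsup R/\tilde U$ is thus at most $\max_{x\ge1}(1+\ln x)/H(x)$. Numerically, this maximum is about $1.1458$.

## 5 Conclusion

For stationary Gaussian fields in white Gaussian noise, adapting the scan to the field saves at most one fifth of the asymptotic squared error of a single random order. For spectra which are flat on a lattice tile and zero elsewhere, the coset-by-coset scan is optimal.

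We have not determined the exact worst-case ratio of the random order. It lies between $\frac{12}{25}(1+\ln4)$ and $5/4$, and we conjecture that the lower value is correct. It also remains open whether another fixed order has a smaller worst-case ratio. By Proposition 6, that ratio must exceed one.

## A Appendixes

### A.1 Proof of Theorem 2

**Reduction to trigonometric polynomials.** By Lemma 1(c) and (1), removing the singular part of the spectral measure changes $L_\Psi(K_{V_n})$ by $o(n^2)$, uniformly in $\Psi$.

Next consider two densities $S$ and $S'$. Splitting $S-S'$ into its positive and negative parts shows that their covariance matrices on $V_n$ differ by at most $n^2\int|S-S'|$ in trace norm. By Lemma 1(c), the loss per site of every ordering is a 1-Lipschitz function of $S\in L^1$. The strictly positive, even trigonometric polynomials with rational coefficients form a countable set $\mathcal T$ which is dense among spectral densities.

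**Existence of $R$.** Fix $S$. With the labels held fixed, put
$$\ell_i^r=\mathrm{Var}\big(X_i\mid Y_j:\ \xi_j\le\xi_i,\ \|j-i\|_\infty\le r\big)\le1.$$
These numbers decrease to $\ell_i^\infty$ as $r\to\infty$. The loss at a site $i\in V_n$ is at least $\ell_i^\infty$. It is at most $\ell_i^r$ unless $i$ is within distance $r$ of the boundary. Both bounds are stationary functions of independent labels. By the ergodic theorem, the loss per site converges almost surely, and in the mean, to
$$R=E\,\ell_0^\infty.\tag{10}$$
Almost surely this holds for all $S\in\mathcal T$ at once. The uniform estimates above extend it to all fields.

**Continuity of $P$.** Regard $S$ as a random variable, and suppose that $S_j\to S$ in distribution. Then $\int\min(1,S_j/\theta)\to\int\min(1,S/\theta)$ for each $\theta>0$. The limit is continuous and non-increasing in $\theta$, and runs from $\beta=|\{S>0\}|$ to $0$. It is strictly decreasing wherever it is below $\beta$. Hence $\theta_\alpha$ converges for every $\alpha\ne\beta$.

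The integrand defining $p(\alpha)$ in (2) is bounded and jointly continuous, so $p(\alpha)$ converges as well. In particular, the bound $p\le1$ extends from finite positive lists to every $S$, for almost all $\alpha$. By dominated convergence, $P$ is continuous under convergence in distribution. The same is clear for $D$.

**Passage to the limit.** Let $S\in\mathcal T$. The matrix $K_{V_n}$ differs in $O(n)$ bounded entries from the translation invariant covariance on $(\mathbb Z/n\mathbb Z)^2$ with eigenvalues $S(2\pi j/n)$. By Lemma 1(c), the loss of each ordering changes by $O(n)$. These eigenvalues converge in distribution to $S$. Proposition 5 and Lemma 1(b) now give (3) for $S\in\mathcal T$. All terms of (3) are continuous in $L^1$ and unaffected by the singular part, so (3) holds in general. ∎

### A.2 Proof of Proposition 9

The rows of the field are independent, so we may work on $\mathbb Z$. Put $\beta=1/m$ and $c=m\rho$. The covariance operator is $c\Pi$, where $\Pi$ projects $\ell^2(\mathbb Z)$ onto the sequences with frequencies in $[-\pi\beta,\pi\beta]$. Note that $\Pi_{00}=\beta$.

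Let $T$ contain each integer independently with probability $\alpha$, and let $J$ be the coordinate projection onto $T$. By (10),
$$R=\int_0^1e_c(\alpha)\,d\alpha,\qquad e_c(\alpha)=E\,\mathrm{Var}(X_0\mid Y_0,Y_T).$$
The function $e_c$ is non-increasing and at most $1$.

For uniformly bounded, jointly stationary random operators $A$ and $B$, shifting indices gives
$$E(AB)_{00}=\sum_jE\,A_{0j}B_{j0}=\sum_jE\,B_{0,-j}A_{-j,0}=E(BA)_{00}.$$
Apply this to the powers of $J\Pi J$, and approximate $f_1$ by polynomials. This yields
$$\alpha\,e_c(\alpha)=E\,[f_1(cJ\Pi J)]_{00}=E\,[f_1(c\Pi J\Pi)]_{00}.\tag{11}$$

Let $\alpha>\beta$. We recall the classical argument that, almost surely, no non-zero sequence in the range of $\Pi$ vanishes on $T$. Such a sequence extends to an entire function bounded by $Ce^{\pi\beta|\mathrm{Im}\,z|}$. If $n(t)$ counts its zeros in $|z|\le t$, Jensen's formula gives
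$$\int_1^r\frac{n(t)}t\,dt\le2\beta r+O(\ln r).$$
Vanishing on $T$ would give $n(t)\ge(2\alpha-o(1))t$ by the law of large numbers, which is a contradiction.

Therefore $\ker(\Pi J\Pi)=\ker\Pi$ almost surely, and $f_1(c\Pi J\Pi)\to\Pi$ strongly as $c\to\infty$. By (11), $e_c(\alpha)\to\beta/\alpha$ for $\alpha>\beta$. Monotonicity then forces $e_c(\alpha)\to1$ for $\alpha\le\beta$. By dominated convergence,
$$R\to\int_0^1\min(1,\beta/\alpha)\,d\alpha=\frac{1+\ln m}m.\qquad∎$$
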